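# A short proof of the Mandl–Hübner theorem on self-optimizing control of Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mandl and Hübner considered a finite controlled Markov chain whose real parameter converges in time. They found the best limit law of the reward among controls approaching the limiting optimal control, and showed that controls based on maximum likelihood estimates attain it. Their theorem is reproved under their conditions of irreducibility, identifiability, positive Fisher information and smoothness, and under somewhat weaker conditions on the transient. One inequality of least squares type covers all the adaptive cases.

## 0. Summary

Let a finite controlled chain be governed at time $n$ by a real parameter $\beta_n\to\alpha_0$, whose total variation up to time $N$ is $o(\sqrt N)$. Under Assumptions 1–3 below and smoothness conditions on the solution of the optimality equation, Mandl and Hübner [4] prove the following theorem. For every control approaching the optimal stationary control for $\alpha_0$, the centred and normalized reward is asymptotically no better than a certain normal law [4, Prop. 6]. Substitution of maximum likelihood estimates attains this law in three situations.

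* (a) $\beta_n=\alpha_0+b_0g(n)$, where $g$ is known and decays regularly with exponent $\gamma\in(0,\frac12)$ [4, Prop. 8].
* (b) The controller ignores the transient, and $\beta_n-\alpha_0=O(n^{-1/2})$ [4, Prop. 10].
* (c) The controller ignores a transient of the form (a) with $\gamma>\frac14$, and the loss caused by a wrong parameter value is at most quadratic [4, Prop. 11].

Propositions 2, 4 and 5 below contain these four statements. In (a) they allow every $\gamma>0$, and in (c) the rate $\beta_n-\alpha_0=o(n^{-1/4})$ replaces regular decay.

The difficult step is the rate of the estimates. In [4] it comes from asymptotic formulas for sums involving $g$, weighted laws of large numbers, the limit of a rescaled Hessian matrix, and mean square bounds on events of large probability. The argument is then adapted twice, for (b) and (c).

None of these tools is needed here. The error of the fitted parameter sequence and the square of this error both lie in the span of the three sequences $1,g,g^2$. Hence the noise in both terms of the Taylor expansion of the likelihood can be projected onto a fixed space of dimension at most three. This bounds the sum of squared errors, and a triangle inequality then bounds the latest error. The resulting Lemma 3 serves for (a), (b) and (c).

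The martingale decomposition of the reward and the use of a Taylor expansion are taken from [4], which builds on Mandl [3]. Converging parameters were studied earlier in [1]. Lemma 1 is the classical use of the Poisson equation (see [6] for a recent account). Consistency, for which [4] refers to [3], is proved here by Wald's covering argument [7]. Projecting the noise is the standard method for least squares with a fixed design [5, Sec. 2.2]. What this note adds is its application to the second-order term, Lemma 2, and the common treatment of the three cases. The only limit theorems quoted are those of Proposition 1.

## 1. Fundamentals

Let $I$ be a finite set of states, $\mathcal Z$ a compact set of actions in a Euclidean space, and $A\subset\mathbb R$ a compact parameter set. The transition probabilities $p(i,k;z,\alpha)$ and the rewards $c(i,k;z,\alpha)$ are continuous in $(z,\alpha)\in\mathcal Z\times A$. Throughout, $\beta_n\in A$ is a nonrandom sequence with limit $\alpha_0$.

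A *control* is a sequence of actions $Z_n$, measurable with respect to $\mathcal F_n=\sigma(X_0,\dots,X_n)$. The states $X_n$ and the *reward* $C_N$ satisfy
$$P(X_{n+1}=k\mid\mathcal F_n)=p(X_n,k;Z_n,\beta_n),\qquad C_N=\sum_{n<N}c(X_n,X_{n+1};Z_n,\beta_n).$$

**Assumption 1.** The matrix $(p(i,k;\mathbf z(i),\alpha))_{i,k}$ is irreducible for every $\alpha\in A$ and every map $\mathbf z:I\to\mathcal Z$.

As in [4], let $\Theta(\alpha)$, $w_i(\alpha)$ and $\mathbf z(i,\alpha)$ be the optimal average reward, the relative values and an optimal stationary control for the constant parameter $\alpha$. With
$$\Phi(i,z,\alpha)=\sum_kp(i,k;z,\alpha)\big(c(i,k;z,\alpha)+w_k(\alpha)\big)-w_i(\alpha)-\Theta(\alpha),$$
they are characterized by Bellman's equation
$$\Phi(i,z,\alpha)\le0=\Phi(i,\mathbf z(i,\alpha),\alpha).\tag{1}$$

**Assumption 2.** Each function $p(i,k;\cdot,\cdot)$ is either everywhere positive or identically zero. For every map $\mathbf z$, distinct values of $\alpha$ give distinct matrices in Assumption 1.

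A pair $(i,k)$ with positive transition probability is called an *edge*. By *bounded martingale differences* we mean uniformly bounded $\mathcal F_{n+1}$-measurable variables $Y_n$ with $E(Y_n\mid\mathcal F_n)=0$.

**Proposition 1** ([2, Thm. 2.18 and Cor. 3.1]). Bounded martingale differences satisfy $\sum_{n<N}Y_n=o(N)$ a.s. If $N^{-1}\sum_{n<N}E(Y_n^2\mid\mathcal F_n)$ tends in probability to a constant $\zeta\ge0$, then $N^{-1/2}\sum_{n<N}Y_n$ tends in law to $\mathcal N(0,\zeta)$.

In almost sure statements, the constants implied by $O(\cdot)$ may depend on the trajectory. The letter $K$ denotes nonrandom constants.

## 2. General results for a converging parameter

Put $z_i=\mathbf z(i,\alpha_0)$ and $p_{ik}=p(i,k;z_i,\alpha_0)$, and let $\pi$ be the stationary distribution of $P_0=(p_{ik})$. We consider controls with
$$Z_n-z_{X_n}\to0.\tag{2}$$

**Lemma 1.** Let Assumption 1 hold, and let (2) hold in probability (respectively a.s.). For $f:I\times I\to\mathbb R$ put $\bar f=\sum_{i,k}\pi_ip_{ik}f(i,k)$. Then
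$$f(X_n,X_{n+1})=\bar f+\eta_n+v(X_n)-v(X_{n+1})+r_n,\tag{3}$$
where $v$ is a function on $I$, the $\eta_n$ are bounded martingale differences, and the $r_n$ are uniformly bounded and tend to $0$ in probability (respectively a.s.).

*Proof.* By irreducibility, the range of $\mathrm{Id}-P_0$ consists of all functions of $\pi$-mean zero. So there is a $v$ with $\sum_kp_{ik}(f(i,k)+v(k))-v(i)=\bar f$ for all $i$. The variable $f(X_n,X_{n+1})+v(X_{n+1})-v(X_n)-\bar f$ then has conditional mean
$$r_n=\sum_k\big(p(X_n,k;Z_n,\beta_n)-p_{X_nk}\big)\big(f(X_n,k)+v(k)\big)$$
given $\mathcal F_n$, and $r_n\to0$ by (2). Let $\eta_n$ be this variable minus $r_n$. □

The next result uses two conditions:
$$\text{each }w_i\text{ is Lipschitz near }\alpha_0,\tag{4}$$
$$\sum_{n<N}|\beta_{n+1}-\beta_n|=o(\sqrt N).\tag{5}$$
In [4] the $w_i$ are continuously differentiable, which gives (4).

Let $\sigma^2(i)$ be the variance of $c(i,k;z_i,\alpha_0)+w_k(\alpha_0)$ when $k$ has distribution $(p_{ik})_k$. Put
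$$\zeta=\sum_i\pi_i\sigma^2(i),\qquad R_N=\frac1{\sqrt N}\Big(C_N-\sum_{n<N}\Theta(\beta_n)\Big),\qquad\Phi_n=\Phi(X_n,Z_n,\beta_n),$$
and let $G$ have the law $\mathcal N(0,\zeta)$. The value $\zeta=0$ is allowed.

**Proposition 2.** Let Assumption 1, (4) and (5) hold, and let the control satisfy (2) in probability. Then
$$\liminf_{N\to\infty}P(R_N<x)\ge P(G<x),\qquad x\in\mathbb R.\tag{6}$$
Suppose also that, for some random variables $\xi_n\ge1$ with $\sup_nE\xi_n<\infty$,
$$\Phi_n=o(\xi_n/\sqrt n)\quad\text{a.s.}\tag{7}$$
Then the bound is attained:
$$R_N\to G\quad\text{in law}.\tag{8}$$

*Proof.* Let $Y_n$ be $c(X_n,X_{n+1};Z_n,\beta_n)+w_{X_{n+1}}(\beta_n)$ minus its conditional mean given $\mathcal F_n$. These are bounded martingale differences, and
$$c(X_n,X_{n+1};Z_n,\beta_n)-\Theta(\beta_n)=Y_n+\Phi_n+w_{X_n}(\beta_n)-w_{X_{n+1}}(\beta_n).$$
When we sum over $n<N$, the $w$-terms leave two bounded end terms and the differences $w_{X_n}(\beta_n)-w_{X_n}(\beta_{n-1})$. By (4) and (5),
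$$R_N=N^{-1/2}\sum_{n<N}Y_n+N^{-1/2}\sum_{n<N}\Phi_n+o(1).\tag{9}$$

The variables $E(Y_n^2\mid\mathcal F_n)-\sigma^2(X_n)$ are bounded and tend to $0$ in probability, so their averages tend to $0$ in mean. The same holds for the $r_n$ in (3) with $f(i,k)=\sigma^2(i)$. Averaging (3) therefore gives $N^{-1}\sum_{n<N}E(Y_n^2\mid\mathcal F_n)\to\zeta$ in probability. By Proposition 1, the first term of (9) tends in law to $G$. Since $\Phi_n\le0$, we obtain (6).

Assume (7), and put $S_N=\sum_{1\le n<N}\xi_n/\sqrt n$. As $S_N\to\infty$, we have $\sum_{n<N}\Phi_n=o(S_N)$ a.s. The variables $S_N/\sqrt N$ have bounded means. Hence the second term of (9) tends to $0$ in probability, and (8) follows. □

## 3. Control with full information

All the controls that follow substitute a parameter value into $\mathbf z$. For them we require, as in [4], that
$$\text{each }\mathbf z(i,\cdot)\text{ is continuous at }\alpha_0.\tag{10}$$

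**Corollary 1.** Under Assumption 1, (4), (5) and (10), the control $Z_n=\mathbf z(X_n,\beta_n)$ satisfies (8).

Indeed, (10) gives (2), and $\Phi_n=0$ by (1).

## 4. Control with partial information

The controller now fits to the observations a sequence $\alpha+bg(m)$ with $(\alpha,b)\in A\times B$. Here $B\subset\mathbb R$ is compact and $g$ is a known sequence tending to $0$. Let $b_0\in B$ and $\theta_m=\alpha_0+b_0g(m)$. To prepare for Section 5, we treat two settings together.

* **(P)** The fitted family contains the true sequence: $\beta_m=\theta_m$.
* **(N)** The transient is neglected: $g\equiv0$, so that $\theta_m=\alpha_0$.

Put
$$\ell_m(x)=\ln p(X_m,X_{m+1};Z_m,x),\qquad L_n(\alpha,b)=\sum_{m<n}\ell_m(\alpha+bg(m)).$$
Under Assumption 2 the chain a.s. moves along edges, so the functions $\ell_m$ are uniformly bounded and equicontinuous on $A$.

The *estimates* $(\alpha_n^*,b_n^*)\in A\times B$ are $\mathcal F_n$-measurable. For the formulas to make sense, it is understood that $\alpha_n^*+b_n^*g(m)\in A$ for $m\le n$. The only property of maximum likelihood that we use is
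$$L_n(\alpha_n^*,b_n^*)\ge L_n(\alpha_0,b_0).\tag{11}$$
The *self-optimizing control* is
$$Z_n=\mathbf z(X_n,\beta_n^*),\qquad\beta_n^*=\alpha_n^*+b_n^*g(n).\tag{12}$$

**Proposition 3.** In setting (P) or (N), let Assumptions 1, 2 and (11) hold. Then $\alpha_n^*\to\alpha_0$ a.s. under every control.

*Proof.* Let $T_i(n)$ count the visits to $i$ before time $n$, and let $\varepsilon>0$ be a lower bound for $p$ on the edges. Proposition 1 gives $T_k(n)\ge\varepsilon T_i(n)+o(n)$ a.s. for every edge $(i,k)$. Every state can be reached from the most visited one along fewer than $|I|$ edges. Hence
$$\liminf_n T_i(n)/n\ge\varepsilon^{|I|}/|I|\quad\text{a.s.},\qquad i\in I.$$

Fix $\alpha\ne\alpha_0$. Let
$$D(i,z)=\sum_kp(i,k;z,\alpha_0)\ln\frac{p(i,k;z,\alpha_0)}{p(i,k;z,\alpha)},$$
the sum being over edges. This Kullback–Leibler divergence is continuous and nonnegative, and it vanishes only if the two distributions agree. For some $i$ we have $\min_zD(i,z)>0$, since otherwise a choice of one zero $\mathbf z(i)$ for each $i$ would contradict Assumption 2. By Proposition 1 and $\beta_m\to\alpha_0$, there is thus a nonrandom $\kappa>0$ with
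$$\sum_{m<n}\big(\ell_m(\alpha)-\ell_m(\alpha_0)\big)=-\sum_{m<n}D(X_m,Z_m)+o(n)\le-2\kappa n+o(n)\quad\text{a.s.}$$

Choose a nonrandom $\rho>0$ such that $|\ell_m(x)-\ell_m(\alpha)|\le\kappa$ for $|x-\alpha|<2\rho$. Since $bg(m)\to0$ uniformly on $B$, along the indices $n$ with $|\alpha_n^*-\alpha|<\rho$ we get
$$L_n(\alpha_n^*,b_n^*)-L_n(\alpha_0,b_0)\le-\kappa n+o(n).$$
By (11) there are a.s. only finitely many such indices. Countably many of the intervals $(\alpha-\rho,\alpha+\rho)$ cover $A\setminus\{\alpha_0\}$. So $\alpha_0$ is a.s. the only limit point of $\alpha_n^*$. □

In what follows, primes denote derivatives in the parameter.

**Assumption 3.** The point $\alpha_0$ is interior to $A$. The derivatives $p''(i,k;z,\alpha)$ exist for all $i,k,z$ and all $\alpha$ in a neighbourhood of $\alpha_0$, and are continuous in $(z,\alpha)$ at $(z_i,\alpha_0)$. The Fisher information is positive:
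$$J=\sum_{\text{edges }(i,k)}\pi_i\,p'(i,k;z_i,\alpha_0)^2/p_{ik}>0.$$

Of $g$ we ask that, from some index $j_0$ on,
$$g\text{ is monotone and}\quad|g(m+1)-g(m)|\le2\,|g(j+1)-g(j)|\quad\text{for }m\ge j\ge j_0.\tag{13}$$

**Remark 1.** Every convex sequence tending to $0$, including $g\equiv0$, satisfies (13). So do the sequences of [4], namely
$$g(n)=h(n)n^{-\gamma},\qquad h(n+1)/h(n)=1+o(1/n),$$
for any $\gamma>0$. Indeed, $g(n+1)/g(n)=1-(\gamma+o(1))/n$. Thus $g$ eventually has constant sign and decreasing modulus, and $|g(n+1)-g(n)|$ is asymptotic to the eventually decreasing sequence $\gamma|g(n)|/n$. Summing logarithms also gives $|g(n)|=n^{-\gamma+o(1)}$.

For given $n$, let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the Euclidean product and norm in the coordinates $m=0,\dots,n-1$.

**Lemma 2.** Under (13), for all large $n$, every sequence $u_m=x+yg(m)$ satisfies $|u_n|\le K\|u\|/\sqrt n$, with $K$ independent of $n,x,y$.

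*Proof.* Let $n\ge3j_0+3$, $q=\lfloor n/3\rfloor$ and $n-q\le m<n$. The difference $u_n-u_m$ is a sum of at most $q$ increments of $u$. The difference $u_m-u_{m-q}$ is a sum of $q$ earlier increments, all of one sign. By (13), $|u_n-u_m|\le2|u_m-u_{m-q}|$, so
$$|u_n|\le3|u_m|+2|u_{m-q}|.$$
Summing over these $m$ gives $q|u_n|\le3\sum_{m<n}|u_m|\le3\sqrt n\,\|u\|$. □

Put $d_m=|\beta_m-\theta_m|$ and $\delta_n=d_n+n^{-1}\sum_{m<n}d_m$. In setting (P) both vanish.

**Lemma 3.** In setting (P) or (N), let Assumptions 1–3 and (10)–(13) hold. Then a.s. $\beta_n^*\to\alpha_0$, (2) holds, and
$$|\beta_n^*-\beta_n|=O\big(\xi_n/\sqrt n+\delta_n\big),\tag{14}$$
where the $\xi_n\ge1$ are random variables with $\sup_nE\xi_n<\infty$.

*Proof.* The first two assertions follow from Proposition 3 and (10).

*The noise.* Near $(z_i,\alpha_0)$ the derivative $p''$ is bounded. So $p'$ is there a uniform limit of continuous difference quotients, and is continuous. Hence, for each edge $(i,k)$, the functions $(\ln p)'$ and $(\ln p)''$ are bounded on a neighbourhood $W_i$ of $(z_i,\alpha_0)$, and $(\ln p)''$ is continuous at that point. Call its value there $H(i,k)$, and put $H=0$ off the edges.

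Let $s_m=\ell_m'(\beta_m)$ if $(Z_m,\beta_m)\in W_{X_m}$, and $s_m=0$ otherwise. Since $\sum_kp'=0$, the $s_m$ are bounded martingale differences. Since $\sum_kp''=0$, we have $\bar H=-J$. Take $\eta_m$, $v$ and $r_m$ from Lemma 1 with $f=H$.

Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto the span of the sequences $1,g,g^2$, and define
$$\xi_n=1+\|\Pi s\|+\|\Pi\eta\|.$$
The matrix $\Pi$ is nonrandom and martingale differences are orthogonal. Therefore
$$E\|\Pi s\|^2=\sum_{m<n}\Pi_{mm}Es_m^2\le K\operatorname{tr}\Pi\le3K,$$
and likewise for $\eta$. Thus $\sup_nE\xi_n<\infty$.

*The likelihood inequality.* Fix a trajectory outside the exceptional null sets. For given $n$, the error of the fitted sequence is
$$u_m=(\alpha_n^*-\alpha_0)+(b_n^*-b_0)g(m),\qquad0\le m\le n.$$
By (2), (3) and the continuity of $(\ln p)''$, there are an interval $U$ around $\alpha_0$ and an index $\nu$ such that, for $m\ge\nu$ and $x\in U$, we have $(Z_m,x)\in W_{X_m}$ and
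$$\ell_m''(x)\le-J/2+\eta_m+v(X_m)-v(X_{m+1}).$$
Enlarge $\nu$ so that $\beta_m$, $\theta_m$ and $\theta_m+u_m$ lie in $U$ for all $n>m\ge\nu$. This is possible because $\alpha_n^*\to\alpha_0$, $g(m)\to0$ and $B$ is bounded. For such $m$ we have $|\ell_m'(\theta_m)-s_m|\le Kd_m$, and Taylor's formula gives
$$\ell_m(\theta_m+u_m)-\ell_m(\theta_m)\le u_ms_m+Kd_m|u_m|+\tfrac12u_m^2\big(-J/2+\eta_m+v(X_m)-v(X_{m+1})\big).$$

Sum over $m<n$. The indices $m<\nu$ contribute $O(1)$ to each side. The terms with $v$ contribute $O(1)$ by partial summation: $g$ has finite total variation, so $u^2$ is bounded and has bounded variation, uniformly in $n$. The left sides have a nonnegative sum by (11). Consequently
$$\frac J4\|u\|^2\le\langle u,s\rangle+\frac12\langle u^2,\eta\rangle+K\sum_{m<n}d_m|u_m|+O(1).\tag{15}$$

*The projection.* Both $u$ and $u^2$ lie in the range of $\Pi$, and $|u_m|\le K$. Hence
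$$\langle u,s\rangle\le\xi_n\|u\|,\qquad\langle u^2,\eta\rangle\le\xi_n\|u^2\|\le K\xi_n\|u\|.$$
Also $\sum_{m<n}d_m|u_m|\le\sqrt n\,\delta_n\|u\|$, because $d=0$ in setting (P) and $u$ is constant in setting (N). Since $\xi_n\ge1$, inequality (15) yields $\|u\|=O(\xi_n+\sqrt n\,\delta_n)$. Finally $|\beta_n^*-\beta_n|\le|u_n|+d_n$, and Lemma 2 gives (14). □

It remains to convert the error into a loss of reward. We use one of the following conditions, for all $i$, as $(\alpha,\beta)\to(\alpha_0,\alpha_0)$:
$$\Phi(i,\mathbf z(i,\alpha),\beta)=o(|\alpha-\beta|),\tag{16}$$
$$\Phi(i,\mathbf z(i,\alpha),\beta)=O(|\alpha-\beta|^2).\tag{17}$$

**Remark 2.** In [4] the left side has one continuous derivative in $\alpha$ (Props. 8 and 10) or two (Prop. 11). Continuity is understood jointly in $(\alpha,\beta)$, as it is used in [4, (49)]; see also Remark 3. By (1), the left side attains its maximum $0$ at $\alpha=\beta$, so its $\alpha$-derivative vanishes there when $\beta$ is interior to $A$. Taylor's formula then gives (16) and (17), respectively.

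**Proposition 4.** Let $\beta_n=\alpha_0+b_0g(n)$, where $g(n)\to0$ satisfies (13). Let Assumptions 1–3, (4), (10) and (16) hold. Then the control (12), with any estimates satisfying (11), attains the optimal limit law (8).

*Proof.* Condition (5) holds because $g$ has finite total variation. Lemma 3, with $\delta_n=0$, and (16) give (2) and
$$\Phi_n=o(|\beta_n^*-\beta_n|)=o(\xi_n/\sqrt n)\quad\text{a.s.}$$
Proposition 2 applies. □

## 5. Control without information on the transient

In setting (N) the controller fits a constant, and (11), (12) become
$$\sum_{m<n}\ell_m(\alpha_n^*)\ge\sum_{m<n}\ell_m(\alpha_0),\qquad Z_n=\mathbf z(X_n,\alpha_n^*).\tag{18}$$

**Proposition 5.** Let Assumptions 1–3, (4), (5) and (10) hold. Any control of the form (18) attains the optimal limit law (8) in each of the following cases.

* *Case 1:* $\beta_n-\alpha_0=O(n^{-1/2})$ and (16) holds.
* *Case 2:* $\beta_n-\alpha_0=o(n^{-1/4})$ and (17) holds.

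*Proof.* Put $e_n=|\alpha_n^*-\beta_n|$. By Lemma 3, a.s. (2) holds, $e_n\to0$ and $e_n=O(\xi_n/\sqrt n+\delta_n)$. By Proposition 2 it suffices to check (7).

*Case 1.* Here $\delta_n=O(n^{-1/2})$, so $\Phi_n=o(e_n)=o(\xi_n/\sqrt n)$.

*Case 2.* Here $\delta_n^2=o(n^{-1/2})$. Along the indices with $\delta_n\le\xi_n/\sqrt n$ we have $e_n^2=O(e_n\xi_n/\sqrt n)$, and along the others $e_n^2=O(\delta_n^2)$. So $\Phi_n=O(e_n^2)=o(\xi_n/\sqrt n)$. □

Case 1 contains [4, Prop. 10]. Case 2 contains [4, Prop. 11], since by Remark 1 the transients considered there are eventually monotone and are $o(n^{-1/4})$. The constant choice $\alpha_n^*=\alpha_0$ satisfies (18), which gives [4, Cor. 3] as well.

**Corollary 2.** Under the hypotheses of Proposition 5, the stationary control $Z_n=\mathbf z(X_n,\alpha_0)$ satisfies (8).

**Remark 3.** In Proposition 5, smoothness in $\alpha$ for each separate $\beta$ cannot replace (16) or (17). Take $I=\{0,1\}$, $A=\mathcal Z=[-\frac14,\frac14]$, $\alpha_0=0$, $p(i,1;z,\alpha)=\frac12+\alpha$ and
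$$c(i,k;z,\alpha)=-|\alpha|^{1/2}\frac{(z-\alpha)^2}{(z-\alpha)^2+\alpha^4},$$
with $c=0$ at $\alpha=0$. Equation (1) holds with $\Theta=w_i=0$ and $\mathbf z(i,\alpha)=\alpha$, and $\Phi=c$ is smooth in $z$ for each parameter value.

For large $n$, let $\beta_n$ be an odd multiple of $1/(8n)$ nearest to $n^{-1/2}$. Then (5) holds. The maximum likelihood estimate is a multiple of $1/(4n)$, so it misses $\beta_n$ by at least $1/(8n)$. The reward at step $n$ is therefore at most $-n^{-1/4}/K$ for large $n$, and $R_N\to-\infty$.
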